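\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\normal}{{\sf N}}
\newcommand{\sT}{{\sf T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Law for the Cost of Reinforcement Learning after Pretraining and Fine-Tuning in Linear-Attention Reasoning Models}
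\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) improves some pretrained models quickly and stalls on others, and a small amount of supervised fine-tuning (SFT) often decides which happens. We determine the cost of RL, and its dependence on pretraining and SFT, for a linear self-attention transformer that solves in-context regression on polynomially long prompts by sampling a chain of thought of length $k$. The cost is governed by one number $h$, the sum of the log-moduli of the unstable eigenvalues of the model's reasoning step. $(i)$ With pass/fail rewards, $e^{kh+o(k)}$ rollouts are necessary for every method that waits for a first reward. The same number suffices for plain REINFORCE to approach the globally optimal pass rate, from every pretrained model and for every symmetric convex verifier. $(ii)$ The best set of $B$ SFT examples removes exactly the $B$ largest terms of $h$. $(iii)$ If the feedback only says which of two final answers is better, a group-relative policy gradient method succeeds with polynomially many rollouts whatever the value of $h$. It uses no curriculum and no process reward. In this model the exponential barrier therefore comes from pass/fail grading, and outcome supervision alone can teach a task that the pretrained model solves with exponentially small probability.
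\end{abstract}

\section{Introduction}

Reasoning models are commonly built in three stages: pretraining, supervised fine-tuning (SFT) on worked solutions, and reinforcement learning (RL) on final answers. The stages use data very differently. About a thousand carefully chosen demonstrations can be enough for SFT \citep{muennighoff2025}, whereas RL is run at large scale \citep{guo2025} and often fails to solve problems that the base model could not already solve by repeated sampling \citep{yue2025}.

\citet{javanmard2026} proposed to study all three stages in one model, a linear self-attention (LSA) layer that predicts the weight vector of an in-context regression problem through a chain of thought (CoT). They solved the SFT problem in closed form. For RL they substituted a squared loss on the final answer, with no sampling and no policy gradient. From a curvature estimate they argued that RL is data-hungry and is limited by how well pretraining covers the new task. They give no convergence theorem or sample bound for this stage, and they analyze SFT and RL separately.

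We keep their architecture and analyze RL itself. The model samples its chain, receives one bit of feedback about the final answer, and takes a policy gradient step. We address three questions:
\begin{enumerate}[label=(\roman*), font=\itshape]
\item How many rollouts does RL need, as a function of the pretraining distribution?
\item How many rollouts can an SFT example save, and which examples save the most?
\item Can feedback on final answers teach a task that the pretrained model almost never solves?
\end{enumerate}

One formula answers the first two. Let $\Gamma_0$ be the regularized pretraining covariance, let $\Sigma$ be the covariance of the target task, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Gamma_0^{-1}\Sigma$. After SFT on the best $B$ examples, the number $N$ of rollouts needed with pass/fail rewards satisfies
\begin{equation}\label{eq:law}
\log N \;=\; k\sum_{j>B}\log^+(\lambda_j-1)\;+\;O(d\log k)
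\end{equation}
as the chain length $k$ grows, where $\log^+x=\log\max(1,x)$. Without SFT, the cost is thus polynomial in $k$ if $\Sigma\preceq2\Gamma_0$, and exponential otherwise. The answer to the third question is yes. When two sampled answers are compared with each other, the cost is polynomial in both $d$ and $k$, on either side of this threshold.

The main difficulty is in the upper bounds. The chain is latent, infinitely many chains are accepted, and the pass rate is not concave in the weights. We show that its logarithm is concave along rays from the ideal reasoning step, once distance is measured on a logarithmic scale. This follows from the Gaussian (B)-theorem of convex geometry. For comparisons, we show that in expectation every token moves the weights toward the ideal step, and we bound the size of this drift with an exact Fourier formula.

\section{Related Work}

\textbf{Pretraining.} The probability that a base model assigns to good responses, known as coverage, controls the cost of sampling-based post-training \citep{foster2025,chen2025}. The weight prediction task is due to \citet{huangj2025}. In this task, \citet{javanmard2025} linked poor pretraining coverage to errors that grow along the chain, and \citet{takanami2026a,takanami2026b} derived phase diagrams for such growth after supervised training. \citet{gatmiry2024} proved convergence of population gradient flow for looped linear attention under a squared loss. None of these four analyses of attention models involves sampled chains or rewards.

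\textbf{Post-training.} The closest result on sample complexity is by \citet{mousavi2026}. They consider softmax policies over frozen features, where each prompt has a unique correct response that satisfies a margin condition. They obtain minimax bounds in terms of the base model's likelihood, and use process rewards to remove the resulting exponential barrier. \citet{huanga2026} show that REINFORCE can lose the coverage it starts with, and restore efficiency for softmax linear policies by resetting a KL reference. For compositional tasks, \citet{huangy2026} and \citet{ranmilo2026} show that outcome rewards succeed when easy instances are present; see also \citet{barzilai2026}. We compute the exponent of the cost for each pretrained model, prove that unmodified REINFORCE attains it although the chain is latent, and determine how much SFT can lower it. We also remove the barrier without process rewards or easy instances.

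\textbf{Control.} Policy gradient converges globally for quadratic control costs from a stabilizing controller \citep{fazel2018}, and such a controller can be found by annealing a discount factor \citep{perdomo2021}. Our reward is an indicator and our initial dynamics may be unstable. The quantity $h$ is the topological entropy of a linear map \citep{bowen1971}, which also gives the data rate needed for stabilization \citep{nair2004}. Our use of a radial gradient inequality in place of convexity follows \citet{hardt2018}.

\section{Problem Setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sym(A)=(A+A^\sT)/2$. A prompt from the task $\Sigma\succ0$ consists of $n$ pairs $(x_j,y_j)$ with independent $x_j\sim\normal(0,\Sigma)$ and $y_j=\ip{w^*}{x_j}$. The vector $w^*\sim\normal(0,I_d)$ is drawn independently for each prompt. Let $S=\frac1n\sum_jx_jx_j^\sT$.

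\medskip
\noindent{\bf Linear self-attention with a sampled chain.} The matrix $Z$ has a column $(x_j,y_j,0,0)$ for each example and a column $(0,0,\hat w_i,1)$ for each reasoning token, starting with $\hat w_0=0$. The layer is $Z\mapsto Z+\frac1nVZZ^\sT WZ$. As in the outcome supervision analysis of \citet{javanmard2026}, the nonzero blocks are $W_{13}=I$, $W_{24}=-1$ and $V_{31}=-P$, and only $P$ is trained. The output at the last token is $\hat w_i-PS(\hat w_i-w^*)$. We sample the next token from a Gaussian with this mean and temperature $\sigma$. The errors $e_i=\hat w_i-w^*$ then obey
\begin{equation}\label{eq:chain}
e_{i+1}=(I-PS)e_i+\sigma\xi_{i+1},\qquad e_0=-w^*,
\end{equation}
with independent $\xi_i\sim\normal(0,I_d)$. A \emph{rollout} is a run of $k\ge2$ steps. We train over symmetric $P$, and treat unconstrained $P$ in Appendix~\ref{app:free}. The gradient of the log-likelihood of a rollout is
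\begin{equation}\label{eq:score}
\nabla\log\pi_P=-\frac1\sigma\sum_{i=0}^{k-1}\sym\big(\xi_{i+1}(Se_i)^\sT\big).
\end{equation}
The vector $Se_i=\frac1n\sum_jx_j(\ip{x_j}{\hat w_i}-y_j)$ is computed without knowing $w^*$.

\medskip
\noindent{\bf Verifier.} A rollout is accepted if $e_k\in K$, where $K=-K$ is a compact convex set with nonempty interior. Thus the verifier may impose a tolerance in any norm. The \emph{pass rate} and its benchmark are
\[
J(P)=\prob(e_k\in K),\qquad J^*=\prob(\sigma\xi_k\in K).
\]
By Anderson's inequality (Appendix~\ref{app:lemmas}), no model that samples its last token at temperature $\sigma$ can exceed $J^*$. If $K$ is a ball of radius $\sigma\sqrt{d/\eps}$, then $J^*\ge1-\eps$.

\medskip
\noindent{\bf Pretraining and SFT.} Pretraining on a task $\Sigma_0\succ0$ with prompts of length $n_0$ gives \citep[Theorem 3.1]{javanmard2025}
\begin{equation}\label{eq:gamma}
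P_0=\Gamma_0^{-1},\qquad \Gamma_0=\Big(1+\frac1{n_0}\Big)\Sigma_0+\frac{\tr\Sigma_0}{n_0}I.
\end{equation}
An SFT example is a prompt together with the target chain $w_i=(1-(1-\eta)^i)w^*$, where $\eta\in(0,1]$. For $B$ examples, the SFT loss is a positive multiple of
\begin{equation}\label{eq:sft}
\|P\Phi-\eta\Omega\|_F^2,\qquad \Omega=[w_1^*,\dots,w_B^*],\quad\Phi=[S_1w_1^*,\dots,S_Bw_B^*];
\end{equation}
see \citet[proof of Theorem 4.2]{javanmard2026}.

\medskip
\noindent{\bf Size of an instance.} Fix an accuracy $\eps\in(0,\frac12]$, a failure probability $\delta\in(0,\frac12]$, a temperature $\sigma\in[2^{-k},1]$, and a symmetric starting point $P_0$ for RL. Let $\Lambda$ be any number such that
\[
\Lambda\ge\max\big\{d,\,k,\,\|\Sigma\|,\,\|\Sigma^{-1}\|,\,\|P_0\|,\,1/\eps,\,1/\delta\big\},
\qquad
\{|x|\le\sigma/\Lambda\}\subseteq K\subseteq\{|x|\le\sigma\Lambda\}.
\]
The letter $C$ denotes absolute constants, which we do not optimize. Our theorems assume $n\ge\Lambda^C$. This condition does not involve $\sigma$, so the tolerance may be far smaller than the error of order $n^{-1/2}$ left by a single step with $P=\Sigma^{-1}$.

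\section{Analysis of RL with Pass/Fail Rewards}\label{sec:passfail}

For symmetric $P$ the eigenvalues of $P\Sigma$ are real. We define the \emph{entropy} of $P$ on the task $\Sigma$ by
\begin{equation}\label{eq:entropy}
h(P)=\sum_{j=1}^d\log^+\big|1-\lambda_j(P\Sigma)\big|.
\end{equation}
It is the logarithm of the largest rate at which the reasoning step expands volumes of errors.

REINFORCE \citep{williams1992} draws a fresh prompt, samples one rollout, and sets
\begin{equation}\label{eq:reinforce}
P\leftarrow P+\gamma\,\ind\{e_k\in K\}\,\nabla\log\pi_P .
\end{equation}
The lower bound applies to a larger class. We call an algorithm \emph{reward-gated} if it samples rollouts from its current weights and leaves the weights unchanged until some rollout is accepted. It may reuse and filter the prompts it draws in any way, and may use any temperatures of at least $\sigma$. This class contains REINFORCE, rejection-sampling fine-tuning, and group-baseline methods such as GRPO \citep{shao2024} with pass/fail rewards.

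\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every symmetric $P_0$ and every $n\ge\Lambda^C$. Write $h=h(P_0)$.
\begin{enumerate}[label=(\roman*)]
\item The initial pass rate satisfies $(\sigma/\Lambda)^{Cd}e^{-kh}\le J(P_0)\le\Lambda^{Cd}e^{-kh}$.
\item A reward-gated algorithm that draws at most $N$ prompts and $N$ rollouts ends at $P_0$ with probability at least $1-N\Lambda^{Cd}e^{-kh}$.
\item There are a step size $\gamma\ge(\sigma/\Lambda)^C$ and an integer $T\le(\Lambda/\sigma)^C$, depending only on $\Lambda$ and $\sigma$, with the following property. Let $P_t$ be the REINFORCE iterate after $t$ accepted rollouts. With probability at least $1-\delta$, the iterate $P_T$ is reached within $(\Lambda/\sigma)^C/J(P_0)$ rollouts, and
\[
J(P_T)\ge(1-\eps)J^*,\qquad \min_{t\le T}J(P_t)\ge J(P_0)/8 .
\]
\end{enumerate}
\end{theorem}

Let $N\ge1$ be the smallest budget of prompts and rollouts with which pass rate $(1-\eps)J^*$ is reached with probability $1-\delta$. For REINFORCE, and also for the best reward-gated algorithm,
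\begin{equation}\label{eq:cost}
\log N=k\,h(P_0)+O\big(d\log(\Lambda/\sigma)\big).
\end{equation}
The upper bound follows from (i) and (iii). The lower bound follows from (ii) if $J(P_0)<J^*/2$. In the remaining case, (i) and $J^*\ge\Lambda^{-Cd}$ give $kh=O(d\log\Lambda)$.

The curvature argument of \citet{javanmard2026} suggests that poor coverage forces a step size that is exponentially small in $k$, at a rate set by the spectral radius. For REINFORCE the mechanism is different. An inverse polynomial step size always works, because accepted chains stay polynomially bounded even when typical chains diverge. The exponential cost is the wait for accepted chains, and every unstable direction contributes to it. The last inequality in (iii) also shows that the pass rate does not collapse along the way.

\begin{quote}\emph{{\bf Insight 1:} With pass/fail rewards, each reasoning step multiplies the cost of RL by the product of the model's unstable expansion rates.}\end{quote}

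\section{Analysis of RL with Comparison Rewards}\label{sec:compare}

We now change the feedback. For each fresh prompt, sample two independent rollouts $(e_i)$ and $(e_i')$ at temperature $1$. The learner is told only which final answer is closer to $w^*$, through the bit $\mathsf A=\operatorname{sign}(|e_k'|-|e_k|)$. It updates
\begin{equation}\label{eq:grpo}
P\leftarrow P+\gamma\,\mathsf A\,(\Psi-\Psi'),\qquad
\Psi=-\sum_{i=0}^{k-1}\frac{\sym\big(\xi_{i+1}(Se_i)^\sT\big)}{\max(1,|Se_i|)},
\end{equation}
where $\Psi'$ is the same expression for the second rollout. The numbers $\pm\mathsf A$ are the group-standardized advantages of the reward $-|\hat w_k-w^*|^2$. So \eqref{eq:grpo} is on-policy GRPO with groups of two \citep{shao2024,wu2025}, with no KL term and with each token's gradient rescaled. We still evaluate $J$ at temperature $\sigma$.

\begin{theorem}\label{thm:compare}
There is an absolute constant $C$ such that the following holds for every symmetric $P_0$ and every $n\ge\Lambda^C$. There are $\gamma\ge\Lambda^{-C}$ and $T\le\Lambda^C$, depending only on $\Lambda$, such that after $T$ updates \eqref{eq:grpo}, with probability at least $1-\delta$,
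\[
\|P_T-\Sigma^{-1}\|_F\le\eps\qquad\text{and}\qquad J(P_T)\ge(1-\eps)J^*.
\]
\end{theorem}

The entropy does not appear in this bound. If $h(P_0)>0$, then any subexponential number of samples from the initial model contains an accepted answer with exponentially small probability. Polynomially many comparisons nevertheless make a single sample nearly optimal.

The feedback is the only cause of this gap. If we replace $\mathsf A$ in \eqref{eq:grpo} by $\ind\{e_k\in K\}-\ind\{e_k'\in K\}$ and change nothing else, the algorithm becomes reward-gated and Theorem~\ref{thm:main}(ii) applies.

\begin{quote}\emph{{\bf Insight 2:} Outcome supervision can teach tasks that pretraining did not cover. It is enough to rank wrong answers against each other.}\end{quote}

\section{Data Selection for Post-training}\label{sec:data}

We return to pass/fail rewards and ask how data can lower the exponent. Let $P_0=\Gamma_0^{-1}$, let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $P_0\Sigma$, and let $m$ be the number of them that exceed $2$.

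\subsection{Optimal Allocation of SFT Examples}

Diagonalizing $\Sigma^{1/2}P_0\Sigma^{1/2}$ gives a basis $v_1,\dots,v_d$ with $\Sigma^{-1}=\sum_jv_jv_j^\sT$ and $P_0=\sum_j\lambda_jv_jv_j^\sT$. For $0\le B\le d$, set
\[
P^{(B)}=\sum_{j\le B}v_jv_j^\sT+\sum_{j>B}\lambda_jv_jv_j^\sT,\qquad h_B=\sum_{j>B}\log^+(\lambda_j-1).
\]

\begin{theorem}\label{thm:sft}
\begin{enumerate}[label=(\roman*)]
\item For any $B$ SFT examples, every $P$ reached from $P_0$ by gradient steps on \eqref{eq:sft} satisfies $h(P)\ge h_B$. The step sizes, minibatches and stopping time are arbitrary.
\item Take $B$ examples with $S_j=\eta(P^{(B)})^{-1}$ and $w_j^*=P^{(B)}v_j/\eta$. Gradient descent with a small constant step converges linearly to $P^{(B)}$, and $h(P^{(B)})=h_B$.
\end{enumerate}
\end{theorem}

Together with \eqref{eq:cost}, this proves \eqref{eq:law}. In particular, exactly $m$ SFT examples are necessary and sufficient to make RL polynomial in $k$. If $\Gamma_0$ and $\Sigma$ commute and $B\le m$, the vectors $w_j^*$ can be taken along the directions in which the pretrained model's error grows fastest. In this sense the hardest examples are optimal.

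As an illustration, take the block model of \citet{javanmard2026}, with $\Sigma_0=\diag(\rho1_m,1_{d-m})$, $\rho<1$, and $\Sigma=\Sigma_0+\diag(1_m,0_{d-m})$. In the limit of long pretraining prompts $\Gamma_0=\Sigma_0$, and the cost of RL is
\[
N=(1/\rho)^{k(m-B)_+}\,(\Lambda/\sigma)^{O(d)}.
\]

Curation matters. Our next result shows that uncurated data can need order $d$ examples even when $m=1$.

\begin{propo}\label{pro:random}
Let $\Sigma=I$ and $\lambda_1>2$, and draw $B$ SFT examples independently from the target task. The probability that any sequence of gradient steps on them reaches entropy zero is at most $\dfrac{B}{d\,(1-2/\lambda_1)}$.
\end{propo}

\begin{quote}\emph{{\bf Insight 3:} Each well-chosen SFT example removes one unstable direction, which saves an exponential factor in rollouts. Once these directions are gone, further examples cannot lower the exponent.}\end{quote}

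\subsection{Difficulty of RL Data}

A model with $P=(\Sigma')^{-1}$ has entropy zero on a new task $\Sigma''$ exactly when $\Sigma''\preceq2\Sigma'$. This gives a precise meaning to RL data that is not too difficult. Steps of this size can be chained.

\begin{propo}\label{pro:ladder}
Fix $d,\Sigma,\Gamma_0,K,\sigma,\eps,\delta$ with $\lambda_1>2$. Let $L=\lfloor\log_2\lambda_1\rfloor+1$ and $\Sigma_j=\lambda_1^{j/L-1}\Sigma$ for $1\le j\le L$. For large $k$ and $n\ge k^C$, running REINFORCE on $\Sigma_1,\dots,\Sigma_L=\Sigma$ in turn reaches pass rate $(1-\eps)J^*$ with probability at least $1-\delta$, using $k^{O(d)}$ rollouts.
\end{propo}

\section{Coverage and Balance in Pretraining}

Equation~\eqref{eq:cost} also determines which pretraining data is best when the later shift is unknown.

\begin{coro}\label{cor:pretrain}
Fix all parameters except $k$ and $n\ge\Lambda^C$. Pass/fail RL from the pretrained model has cost polynomial in $k$ if $\Sigma\preceq2\Gamma_0$, and exponential in $k$ otherwise. The cost is polynomial for every $\Sigma=\Sigma_0+\Delta$ with $0\preceq\Delta\preceq tI$ if and only if
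\[
t\le\Big(1+\frac2{n_0}\Big)\lambda_{\min}(\Sigma_0)+\frac{2\tr\Sigma_0}{n_0}.
\]
For a given $\tr\Sigma_0$, this threshold is maximized uniquely by isotropic pretraining.
\end{coro}

Indeed, $h(\Gamma_0^{-1})=0$ if and only if $\lambda_1\le2$, and the displayed threshold is $\lambda_{\min}(2\Gamma_0-\Sigma_0)$.

\begin{quote}\emph{{\bf Insight 4:} The least represented direction in pretraining sets the size of the shifts that pass/fail RL can always absorb. Coverage within a factor of two is enough.}\end{quote}

\section{Conclusion}

In the weight prediction model, one spectral quantity links the three stages of training. Pretraining sets the entropy, each optimal SFT example removes its largest remaining term, and pass/fail RL pays exponentially for what is left. Comparisons between final answers avoid this cost.

The results concern one linear attention layer with a fixed key-query matrix, a single target task, and polynomially long prompts. We report no experiments. The lower bound holds for reward-gated algorithms and is not information-theoretic, since a method that edits the weights directly could estimate $\Sigma$ from the prompts. We leave open the case $n\ll k$, where rare easy prompts may lower the exponent.

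\appendix

\section{Technical lemmas}\label{app:lemmas}

We write $\poly$ for a positive quantity that is at most $\Lambda^C$. Let $P^*=\Sigma^{-1}$ and $R=4\Lambda^2$, so that $R\ge\|P_0-P^*\|_F+2$. Let $\cD$ be the set of symmetric $P$ with $\|P-P^*\|_F\le R$, and write $M_S=I-PS$.

\medskip
\noindent{\bf Good prompts.} For a parameter $r\le\Lambda^{-4}$, call a prompt \emph{good} if $(1-r)\Sigma\preceq S\preceq(1+r)\Sigma$. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}. Hence
\begin{equation}\label{eq:bad}
q:=\prob(\text{a prompt is not good})\le2e^{-nr^2/72}\qquad\text{if }n\ge36d/r^2 .
\end{equation}
Our bounds for good prompts are uniform in $r$ and $n$. In each proof we choose $r$ as an inverse power of $\Lambda$, and we choose $n$ last. By \eqref{eq:bad}, $n\ge\Lambda^C$ then makes $q$ smaller than any prescribed $e^{-\poly}$.

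Call $M$ \emph{regular} if $M=\Theta\diag(\nu)\Theta^{-1}$ with $\Theta,\nu$ real and $\|\Theta\|\|\Theta^{-1}\|\le\chi:=2\Lambda$. If $P$ is symmetric and $S$ is good, then $S^{1/2}M_SS^{-1/2}$ is symmetric, so every multiple of $M_S$ is regular. A regular matrix with spectral radius $\varrho$ satisfies
\begin{equation}\label{eq:power}
\|M^j\|\le\chi\max(1,\varrho)^j .
\end{equation}

\noindent{\bf Gaussian facts.} Let $z$ be standard Gaussian in $\reals^D$, and let $A=-A$ be closed and convex with nonempty interior.
\begin{enumerate}[label=(G\arabic*)]
\item For every $x$, the function $t\mapsto\prob(tx+z\in A)$ is nonincreasing on $t\ge0$ \citep{anderson1955}.
\item The function $(t_1,\dots,t_D)\mapsto\prob\big(\diag(e^{t_1},\dots,e^{t_D})z\in A\big)$ is log-concave. This is the (B)-theorem of \citet{cordero2004}.
\item Conditioning on $z\in A$ makes $|z|$ stochastically smaller. Also, $\prob(z\in tA)\le t^D\,\prob(z\in A)$ for $t\ge1$.
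\end{enumerate}
The first claim in (G3) holds because, given $z/|z|$, the event $z\in A$ is an upper bound on $|z|$. The second follows by a change of variables. We apply these facts to other centered Gaussian vectors through linear maps.

\subsection{The pass rate as a function of the reasoning step}

Put $\sigma_j=\sigma$ for $j<k$ and $\sigma_k=1$. For a chain \eqref{eq:chain} with step matrix $M$,
\[
e_k=\sum_{j=0}^k\sigma_jM^jz_j,\qquad z=(z_0,\dots,z_k)=(\xi_k,\dots,\xi_1,e_0)\sim\normal(0,I).
\]
Let $p(M)=\prob(e_k\in K)$ and $F(M)=\log(J^*/p(M))$. The covariance of $e_k$ is a polynomial in $M$ and is at least $\sigma^2I$. So $F$ is smooth, and $F(0)=0$.

\begin{lemma}\label{lem:radial}
For every $M$ and every $s>0$, we have $F(M)\ge0$ and
\[
\ip{\nabla F(M)}{M}\ge\max\Big\{0,\ \frac{F(M)-F(e^{-s}M)}{s}\Big\}.
\]
\end{lemma}
\begin{proof}
The set $A=\{z:\sum_j\sigma_jM^jz_j\in K\}$ is symmetric and convex, and
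\[
p(e^tM)=\prob\big((z_0,e^tz_1,\dots,e^{kt}z_k)\in A\big).
\]
By (G2), $t\mapsto F(e^tM)$ is convex. It tends to $0$ as $t\to-\infty$, so it is nonnegative and nondecreasing. Its derivative at $0$ is at least the slope of its chord over $[-s,0]$.
\end{proof}

The powers of $M$ can be exponentially large, but $F$ varies slowly.

\begin{lemma}\label{lem:lip}
There is $\ell=\poly$ such that $\|\nabla F(M)\|_F\le\ell$ at every regular $M$.
\end{lemma}
\begin{proof}
For real $x,y$ and $0\le j\le k$, let $f_j(x,y)=\sum_{l=0}^{j-1}x^ly^{j-1-l}$. We claim that
\begin{equation}\label{eq:split}
f_j(x,y)=\alpha y^j+\beta_jx^j+\omega_j,\qquad|\alpha|,|\beta_j|\le11k,\quad|\omega_j|\le j2^{1-j},
\end{equation}
with $\alpha$ independent of $j$. If $\max(|x|,|y|)\le\frac12$, take $\omega_j=f_j$ and $\alpha=\beta_j=0$. Otherwise take $\omega_j=0$ and distinguish two cases.
\begin{itemize}
\item If $|x|\ge(1-1/k)|y|$, then $|x|\ge\frac14$. Take $\alpha=0$ and $\beta_j=f_j/x^j$. Since $(1-1/k)^{-(k-1)}\le e$, we have $|\beta_j|\le4ek$.
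\item If $|x|<(1-1/k)|y|$, then $|y-x|\ge1/(2k)$. Take $\alpha=-\beta_j=1/(y-x)$.
\end{itemize}

Fix a direction $H$ with $\|H\|_F=1$. In the eigenbasis of $M$, the derivative of $M^j$ along $H$ is obtained by multiplying entry $(i,l)$ of $\Theta^{-1}H\Theta$ by $f_j(\nu_i,\nu_l)$. By \eqref{eq:split}, this derivative equals $AM^j+M^jX_j+E_j$, where $\|A\|,\|X_j\|\le11k\chi^2$ and $\|E_j\|\le j2^{1-j}\chi^2$.

Let $\mathsf L=[\sigma_0I,\sigma_1M,\dots,\sigma_kM^k]$. Its derivative is $A\mathsf L+\mathsf LX$, where $X$ has diagonal blocks $X_j$ and, in addition, the blocks $(\sigma_j/\sigma)E_j$ in its first block row. Since $\sigma\ge2^{-k}$, we have $\|X\|\le\poly$. The covariance $Q=\mathsf L\mathsf L^\sT$ of $e_k$ therefore has derivative
\[
(AQ+QA^\sT)+Q',\qquad\text{where}\quad-2\|X\|Q\preceq Q'\preceq2\|X\|Q .
\]
The derivative of $\log p$ is linear in that of $Q$, so we bound the two contributions separately.

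The first term corresponds to replacing $e_k$ by $(I+tA)e_k$. In the norm with unit ball $K$, the operator norm of $A$ is at most $\Lambda^2\|A\|$. So the new acceptance event lies between the events $e_k\in(1\pm|t|\Lambda^2\|A\|)^{-1}K$. By (G3), this term contributes at most $d\Lambda^2\|A\|$ in absolute value. The second term contributes
\[
\tfrac12\E\big[e_k^\sT Q^{-1}Q'Q^{-1}e_k\,\big|\,e_k\in K\big]-\tfrac12\tr(Q^{-1}Q').
\]
By (G3), $\E[e_k^\sT Q^{-1}e_k\mid e_k\in K]\le d$, so this is at most $2d\|X\|$ in absolute value.
\end{proof}

The next lemma says that a chain cannot be large in the middle if it is small at both ends.

\begin{lemma}\label{lem:bridge}
If $M$ is regular and $e_{i+1}=Me_i+u_{i+1}$ for $0\le i<k$, then $\max_i|e_i|\le\chi\big(|e_0|+|e_k|+\sum_l|u_l|\big)$.
\end{lemma}
\begin{proof}
Let $\Pi_-$ and $\Pi_+$ be the spectral projections for $|\nu|\le1$ and $|\nu|>1$. Solve forward on the range of $\Pi_-$ and backward on the range of $\Pi_+$:
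\[
\Pi_-e_i=M^i\Pi_-e_0+\sum_{l\le i}M^{i-l}\Pi_-u_l,\qquad
\Pi_+e_i=M^{i-k}\Pi_+e_k-\sum_{l>i}M^{i-l}\Pi_+u_l .
\]
Each operator on the right has norm at most $\chi$.
\end{proof}

\subsection{A stochastic descent lemma}

Both upper bounds use the following martingale argument. We write $\E_t$ for expectation given the history up to $P_t$.

\begin{lemma}\label{lem:descent}
Let $P_{t+1}=P_t+\gamma U_t$. Let $Y\ge0$ be smooth on $\cD$, with $\|\nabla Y\|_F\le G$ and $\nabla^2Y\preceq GI$ for some $G\ge R$. Let $a,c\in(0,1]$ and $b\ge0$, and suppose that whenever $P_t\in\cD$,
\[
\E_t\|U_t\|_F^2\le G^2,\qquad\ip{\E_tU_t}{P_t-P^*}\le b,\qquad\ip{\E_tU_t}{\nabla Y(P_t)}\le-c\,(Y(P_t)-a)_++b .
\]
Let $\tau\ge1$ satisfy $e^{-c\tau}Y(P_0)\le a$. Assume $b\le\min\{ac/2,\,1/(8\tau)\}$ and $\gamma\le ac/(200\tau G^4)$, and put $T=\lceil\tau/\gamma\rceil$. Then, with probability at least $1-4\sqrt a$,
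\[
\max_{t\le T}Y(P_t)\le Y(P_0)+1\qquad\text{and}\qquad Y(P_T)\le\sqrt a .
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the first $t\ge1$ with $\|P_t-P^*\|_F>R-1$ or $\|P_t-P_{t-1}\|_F>1$. For $t<\theta$, define
\[
Z_t=Y(P_t)+\gamma\ip{\nabla Y(P_t)}{U_t}+G\gamma^2\|U_t\|_F^2 .
\]
If $\gamma\|U_t\|_F\le1$, the step stays in $\cD$ and Taylor's theorem gives $Z_t\ge Y(P_{t+1})\ge0$. Otherwise the last term dominates the middle term, and again $Z_t\ge0$. So $y_t=\E[Y(P_t)\ind\{\theta>t\}]$ satisfies
\[
y_{t+1}\le\E[Z_t\ind\{\theta>t\}]\le(1-\gamma c)y_t+\gamma(ca+b+\gamma G^3)\le(1-\gamma c)y_t+2\gamma ca .
\]
It follows that $y_T\le3a$, and so $\prob(\theta>T,\ Y(P_T)>\sqrt a)\le3\sqrt a$.

Now consider the three processes
\[
2\gamma\sum_t\ip{P_t-P^*}{U_t-\E_tU_t},\qquad\gamma\sum_t\ip{\nabla Y(P_t)}{U_t-\E_tU_t},\qquad G\gamma^2\sum_t\|U_t\|_F^2,
\]
where the sums stop at $t=\min(\theta,T)-1$. Since $\gamma T\le2\tau$, the first two are martingales with second moments at most $8\gamma\tau G^4$ and $2\gamma\tau G^4$. The third has mean at most $2\gamma\tau G^3$. By the inequalities of Doob and Markov, all three stay below $\frac14$ with probability at least $1-200\gamma\tau G^4\ge1-a$. On this event every step has length at most $1$, and for $t\le\min(\theta,T)$,
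\[
\|P_t-P^*\|_F^2\le\|P_0-P^*\|_F^2+4\tau b+\tfrac12\le(R-1)^2,\qquad Y(P_t)\le Y(P_0)+2\tau b+\tfrac12 .
\]
In particular $\theta>T$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The initial pass rate and the lower bound}

Fix a good $S$. Let $H=I-S^{1/2}P_0S^{1/2}$, with eigenvalues $\nu_i$, and let $h_S=\sum_i\log^+|\nu_i|$. The matrix $S^{1/2}P_0S^{1/2}$ is congruent to $\Sigma^{1/2}P_0\Sigma^{1/2}$ through $\Sigma^{-1/2}S^{1/2}$, whose squared singular values lie in $[1-r,1+r]$. By Ostrowski's theorem \citep[Theorem 4.5.9]{horn2013}, their ordered eigenvalues differ by factors in that interval. Hence $|h_S-h|\le dr\Lambda^2\le1/k$.

The covariance of $S^{1/2}e_k$ is $\sum_j\sigma_j^2H^jSH^j$. It lies between $\lambda_{\min}(S)$ and $\lambda_{\max}(S)$ times the matrix $\sum_j\sigma_j^2H^{2j}$. The $i$-th eigenvalue of this matrix lies between $\sigma^2$ and $k+1$ times $\max(1,|\nu_i|)^{2k}$. So the maximum of the density of $e_k$ lies between $\Lambda^{-Cd}e^{-kh}$ and $\sigma^{-d}\Lambda^{Cd}e^{-kh}$. The covariance of $e_k$ is at least $\sigma^2I$, so on the ball of radius $\sigma/\Lambda$ the density is at least $e^{-1/2}$ times its maximum. Integrating over the two balls that bound $K$ gives
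\begin{equation}\label{eq:pgood}
\sigma^d\Lambda^{-Cd}e^{-kh}\le p(I-P_0S)\le\Lambda^{Cd}e^{-kh}.
\end{equation}
Since $h\le Cd\log\Lambda$ and $\sigma\ge2^{-k}$, the left side is at least $e^{-\poly}$. We choose $n$ so that $q$ is smaller than it. This proves (i).

For (ii), consider a rollout from $P_0$ on a good prompt with arbitrary $w^*$, at a temperature of at least $\sigma$. Then $e_k$ is Gaussian with covariance at least $\sigma^2\sum_{j<k}M_S^j(M_S^j)^\sT$. The same density bound shows that it is accepted with probability at most $\Lambda^{Cd}e^{-(k-1)h}$. The factor $e^h\le\Lambda^{Cd}$ can be absorbed into $C$. A union bound over the $N$ prompts and the $N$ rollouts proves (ii).

\subsection{Convergence of REINFORCE}

We first draw prompts from their law conditioned on being good. Let $\tilde J(P)=\E\,p(M_S)$ be the pass rate under this law, and set $Y(P)=\log(J^*/\tilde J(P))\ge0$. We write $\E[\,\cdot\mid\acc]$ for expectation over a prompt and a rollout, conditioned on acceptance.

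\medskip
\noindent{\bf A change of time.} Rejected rollouts do not move the weights. So $P_{t+1}=P_t+\gamma U_t$, where $U_t$ is the score \eqref{eq:score} of a rollout conditioned on acceptance, and
\[
\E_tU_t=\nabla\tilde J(P_t)/\tilde J(P_t)=-\nabla Y(P_t).
\]
The number of rollouts spent at $P_t$ is geometric with mean $1/\tilde J(P_t)$.

\medskip
\noindent{\bf Moments and smoothness.} By Lemma~\ref{lem:bridge}, an accepted rollout has $\max_i|e_i|\le\poly\cdot(1+|z|)$. Its score therefore has norm at most $\sigma^{-1}\poly\cdot(1+|z|^2)$. Given $S$, acceptance is a symmetric convex event in $z$, so (G3) gives $\E[|z|^4\mid\acc]\le\poly$. Differentiating the Gaussian density of the rollout twice gives, for symmetric $H$,
\[
\nabla^2Y[H,H]=\sigma^{-2}\,\E\Big[\sum_{i<k}|HSe_i|^2\,\Big|\,\acc\Big]-\Var\big(\ip{\nabla\log\pi_P}{H}\,\big|\,\acc\big).
\]
Hence the three bounds involving $G$ in Lemma~\ref{lem:descent} hold with $G=\poly/\sigma^2$.

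\medskip
\noindent{\bf Drift.} Put $a=(12\Lambda)^{-2}$. For $P\in\cD$ and good $S$ we have $\|M_S\|_F\le\poly$. By Lemma~\ref{lem:lip} along the ray through $M_S$, there is $s=\poly$ with $s\ge1$ and $F(e^{-s}M_S)\le a/4$. The good matrices form a convex set, so the same lemma shows that $F(M_S)$ varies by at most $r\cdot\poly$ as $S$ ranges over them. Thus $F(M_S)\ge Y(P)-r\cdot\poly$.

The derivative of $M_S$ in the direction $P-P^*$ is $M_S-(I-P^*S)$, and $\|I-P^*S\|_F\le r\cdot\poly$. Lemmas~\ref{lem:radial} and~\ref{lem:lip} now give
\[
\ip{\nabla Y(P)}{P-P^*}=\E\big[\ip{\nabla F(M_S)}{M_S-(I-P^*S)}\,\big|\,\acc\big]\ge\frac{(Y(P)-a/4)_+}{s}-b,
\]
where $b=r\cdot\poly$. In particular $\ip{\E_tU_t}{P_t-P^*}\le b$. If $b\le a/(4s)$ and $Y(P)\ge a$, the right side is at least $Y(P)/(2s)$, so $\|\nabla Y\|_F\ge Y/(2sR)$. Therefore
\[
\|\nabla Y\|_F^2\ge c\,(Y-a)_+\quad\text{on }\cD,\qquad c=a/(2sR)^2 .
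\]

\noindent{\bf Conclusion.} By \eqref{eq:pgood}, $Y(P_0)\le\poly$, so we may take $\tau=\poly$ in Lemma~\ref{lem:descent}. None of $a,s,c,\tau$ depends on $\sigma$ or $r$. We can therefore choose $r=\Lambda^{-C}$ to meet all the conditions on $b$, and then choose $\gamma=(\sigma/\Lambda)^C$. With probability at least $1-\delta/3$, we obtain $\tilde J(P_T)\ge e^{-\eps/2}J^*$ and $\tilde J(P_t)\ge\tilde J(P_0)/e$ for all $t\le T$.

The expected number of rollouts spent at iterates with $t<T$ and $\tilde J(P_t)\ge\tilde J(P_0)/e$ is at most $eT/\tilde J(P_0)$. By Markov's inequality, this number exceeds $N=3eT/(\delta\tilde J(P_0))$ with probability at most $\delta/3$.

Finally, $\log N\le\poly$, so we may choose $n$ with $Nq\le\delta/3$ and $q\le\min\{\eps/2,\tilde J(P_0)\}$. The true prompts can then be coupled with the conditioned ones so that the first $N$ agree with probability at least $1-\delta/3$. Since $(1-q)\tilde J\le J\le\tilde J+q$, all the claims in (iii) follow. \qed

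\section{Proof of Theorem~\ref{thm:compare}}

\subsection{The signal in one comparison}

Define the increasing function $\psi(x)=x^2/\big(2\pi\sqrt{2d+4x^2}\big)$ on $x\ge0$.

\begin{lemma}\label{lem:fourier}
Let $g,g'$ be independent $\normal(0,Q)$ vectors in $\reals^d$, with $Q\succ0$. For every $\mu\in\reals^d$,
\[
-\frac{d}{dt}\,\prob\big(|t\mu+g|\le|\mu+g'|\big)\Big|_{t=1}\ \ge\ \psi\big(|\mu|/\|Q\|^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Rotate so that $Q=\diag(c_1,\dots,c_d)$. The characteristic function of $|t\mu+g|^2$ is
\[
\varphi_t(u)=\prod_j(1-2\mathrm iuc_j)^{-1/2}\exp\Big(\frac{\mathrm iut^2\mu_j^2}{1-2\mathrm iuc_j}\Big).
\]
By Fourier inversion, the probability equals $\frac12-\frac1\pi\int_0^\infty u^{-1}\operatorname{Im}\big(\varphi_t(u)\overline{\varphi_1(u)}\big)\,du$. The $t$-derivative of the integrand is $O((1+u)^{-2})$, uniformly for $t$ near $1$. So we may differentiate under the integral, and the left side of the claim equals
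\[
\frac2\pi\int_0^\infty|\varphi_1(u)|^2\sum_j\frac{\mu_j^2}{1+4u^2c_j^2}\,du .
\]
Let $v^2=\Var(|\mu+g|^2)=2\tr Q^2+4\mu^\sT Q\mu$. For $0\le u\le1/(2v)$, we have $|\varphi_1(u)|^2\ge1-u^2v^2\ge\frac34$ and $4u^2c_j^2\le\frac12$. This range alone contributes at least $|\mu|^2/(2\pi v)$. Now use $v^2\le2d\|Q\|^2+4\|Q\||\mu|^2$.
\end{proof}

\subsection{The drift of the update}

Fix $P\in\cD$ and a good $S$. Write $M=M_S$, $U=\mathsf A(\Psi-\Psi')$ and $\alpha_i=1/\max(1,|Se_i|)$. In this subsection, expectations are over $w^*$ and the two rollouts.

\begin{lemma}\label{lem:drift}
We have $\ip{\E U}{P-S^{-1}}\le0$. If $\|M\|\ge\zeta$ for some $\zeta\in(0,1]$, then $\ip{\E U}{P-S^{-1}}\le-(\zeta/\Lambda)^C$.
\end{lemma}
\begin{proof}
Since $(P-S^{-1})S=-M$, we have $\ip{\Psi}{P-S^{-1}}=\sum_i\alpha_i\ip{\xi_{i+1}}{Me_i}$, which has mean zero. The two rollouts are exchangeable, and $\mathsf A=2\cdot\ind\{|e_k|\le|e_k'|\}-1$ almost surely. Hence
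\[
\ip{\E U}{P-S^{-1}}=-4\sum_{i=0}^{k-1}\kappa_i,\qquad\kappa_i=-\E\big[\alpha_i\ip{\xi_{i+1}}{Me_i}\ind\{|e_k|\le|e_k'|\}\big].
\]
Condition on $e_0,\dots,e_i$ and on the second rollout. Then $e_k=M^{k-i}e_i+g$ with $g$ a centered Gaussian. Shifting the mean of $\xi_{i+1}$ by $(t-1)Me_i$ and differentiating its density gives, conditionally,
\begin{equation}\label{eq:token}
-\E\big[\ip{\xi_{i+1}}{Me_i}\ind\{|e_k|\le|e_k'|\}\big]=-\frac d{dt}\,\prob\big(|tM^{k-i}e_i+g|\le|e_k'|\big)\Big|_{t=1}\ge0 .
\end{equation}
The inequality is (G1). So each $\kappa_i$ is the expectation of a nonnegative quantity, which proves the first claim. For the second, it suffices to bound one $\kappa_i$ from below. Let $\varrho$ be the spectral radius of $M$.

\medskip
\noindent{\bf Unstable case ($\varrho\ge1$).} We use the first token. Given $e_0$, the two final errors are independent $\normal(M^ke_0,Q)$ vectors, and $\|Q\|\le k\chi^2\varrho^{2k}$ by \eqref{eq:power}. Since $\|M^k\|\ge\varrho^k$, projecting $e_0$ on a top right singular vector of $M^k$ shows that $|M^ke_0|\ge\varrho^k/2$ with probability at least $0.6$. Also $|e_0|^2\le10d$ with probability at least $0.9$, and in that case $\alpha_0\ge1/\poly$. By \eqref{eq:token} and Lemma~\ref{lem:fourier},
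\[
\kappa_0\ge\frac1{\poly}\,\psi\Big(\frac1{2\chi\sqrt k}\Big)\ge\frac1{\poly}.
\]

\noindent{\bf Stable case ($\varrho<1$).} We use the last token. Put $u=Me_{k-1}$ and $u'=Me_{k-1}'$. Then $\kappa_{k-1}=\E[\alpha_{k-1}f(u,u')]$, where, for independent standard Gaussian vectors $\xi$ and $\xi'$,
\[
f(u,u')=-\E_{\xi,\xi'}\big[\ip{\xi}{u}\ind\{|u+\xi|\le|u'+\xi'|\}\big]\ge0 .
\]
Lemma~\ref{lem:fourier} gives $f(u,u)\ge\psi(|u|)$. The function $f$ depends on $u'$ only through $|u'|$. The total variation distance between $\normal(x,I)$ and $\normal(x',I)$ is at most $|x-x'|$. Therefore
\begin{equation}\label{eq:near}
f(u,u')\ge\psi(|u|)-|u|\cdot\big||u|-|u'|\big| .
\end{equation}

The vector $e_{k-1}$ is a centered Gaussian with covariance between $I$ and $k\chi^2I$. As in the unstable case, the event
\[
\mathcal E=\big\{|u|\ge\zeta/2,\ \ |e_{k-1}|^2\le10kd\chi^2\big\}
\]
has probability at least $\frac12$. On $\mathcal E$ we have $\alpha_{k-1}\ge1/\poly$ and $|u|\le\bar u$ for some $\bar u=\poly$. Divide $[0,\bar u]$ into $D\le(\Lambda/\zeta)^C$ intervals of length at most $\psi(\zeta/2)/(2\bar u)$. Let $\mathcal E_j$ be the part of $\mathcal E$ on which $|u|$ lies in the $j$-th interval, and define $\mathcal E_j'$ likewise for the second rollout. The rollouts are independent and identically distributed given $e_0$, so
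\[
\sum_j\prob(\mathcal E_j\cap\mathcal E_j')=\sum_j\E\big[\prob(\mathcal E_j\mid e_0)^2\big]\ge\sum_j\prob(\mathcal E_j)^2\ge\frac1{4D}.
\]
On these disjoint events, \eqref{eq:near} gives $f(u,u')\ge\psi(\zeta/2)/2$. Hence $\kappa_{k-1}\ge(\zeta/\Lambda)^C$.
\end{proof}

\subsection{Completing the proof}

We again begin with prompts conditioned to be good. We apply Lemma~\ref{lem:descent} with $Y(P)=\|P-P^*\|_F^2$. Since $\|U\|_F\le\sum_i(|\xi_i|+|\xi_i'|)$, we have $\E\|U\|_F^2\le4k^2d$, so we may take $G=\poly$. Choose $a=1/\poly$ so that $4\sqrt a\le\delta/2$, $a^{1/4}\le\eps$ and $2\Lambda\ell a^{1/4}\le\eps/4$.

Suppose $Y(P)\ge a$. Since $M_S=(I-P^*S)-(P-P^*)S$, for small enough $r$ every good $S$ satisfies
\[
\|M_S\|\ge\frac{\sqrt{a/d}}{2\Lambda}-r\cdot\poly\ge\zeta:=\frac{\sqrt{a/d}}{4\Lambda}.
\]
We also have $\|S^{-1}-P^*\|_F\le r\cdot\poly$. Averaging Lemma~\ref{lem:drift} over $S$ gives, for $P_t\in\cD$,
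\[
\ip{\E_tU_t}{P_t-P^*}\le-(\zeta/\Lambda)^C\,\ind\{Y(P_t)\ge a\}+r\cdot\poly .
\]
On $\cD$ we have $\nabla Y=2(P-P^*)$ and $Y\le R^2$. So the drift conditions hold with $c=1/\poly$ and $b=r\cdot\poly$. Choose $\tau=\poly$, and then choose $r$ and $\gamma$ as inverse powers of $\Lambda$. With probability at least $1-\delta/2$, we get $\|P_T-P^*\|_F\le a^{1/4}\le\eps$.

On this event, Lemma~\ref{lem:lip} gives $F(M_S)\le\ell\|M_S\|_F\le\eps/4+r\cdot\poly\le\eps/2$ for every good $S$. Finally, choose $n$ so that $Tq\le\delta/2$ and $q\le\eps/2$. Coupling the true prompts with the conditioned ones gives $J(P_T)\ge(1-q)e^{-\eps/2}J^*\ge(1-\eps)J^*$ with probability at least $1-\delta$. \qed

\section{Proofs for Section~\ref{sec:data}}

\subsection{Proof of Theorem~\ref{thm:sft}}

Let $\phi_j$ be the $j$-th column of $\Phi$. The gradient of the loss of example $j$ is a multiple of $\sym((P\phi_j-\eta w_j^*)\phi_j^\sT)$. As a quadratic form, it vanishes on vectors orthogonal to $\phi_j$. So every reachable $P$ satisfies
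\begin{equation}\label{eq:frozen}
y^\sT Py=y^\sT P_0y\qquad\text{whenever }\Phi^\sT y=0 .
\end{equation}
The eigenvalues of $P\Sigma$ are the min-max values of $y^\sT Py/y^\sT\Sigma^{-1}y$. For $P_0$, this ratio is at least $\lambda_{j+B}$ on some subspace of dimension $j+B$. That subspace meets $\ker\Phi^\sT$ in dimension at least $j$. By \eqref{eq:frozen}, $\lambda_j(P\Sigma)\ge\lambda_{j+B}$ for $j\le d-B$, which proves (i).

For (ii), prompts with the stated $S_j$ exist because $P^{(B)}\succ0$ and $n\ge d$. They give $\phi_j=v_j$ and $\eta\Omega=P^{(B)}\Phi$. So the loss is a multiple of $\|E\Phi\|_F^2$, where $E=P-P^{(B)}$. The initial value $E=\sum_{j\le B}(\lambda_j-1)v_jv_j^\sT$ lies in the space of symmetric matrices whose range is contained in that of $\Phi$. Gradient steps preserve this space, and the loss is a positive definite quadratic form on it. Hence $E\to0$ linearly. The eigenvalues of $P^{(B)}\Sigma$ are $1$, repeated $B$ times, and $\lambda_{B+1},\dots,\lambda_d$. They are positive, so $h(P^{(B)})=h_B$. \qed

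\subsection{Proof of Proposition~\ref{pro:random}}

Let $\Pi$ be the orthogonal projection on the range of $\Phi$, let $u$ be a top unit eigenvector of $P_0$, and let $y=(I-\Pi)u$. By \eqref{eq:frozen} and $P_0\succeq\lambda_1uu^\sT$, we have $y^\sT Py\ge\lambda_1|y|^4$. If $h(P)=0$, then $P\preceq2I$, which forces $|\Pi u|^2\ge1-2/\lambda_1$. The law of $\Pi$ is rotation invariant, so $\E|\Pi u|^2\le B/d$. Markov's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{pro:ladder}}

Let $\beta=\lambda_1^{1/L}\in(1,2)$, and choose $\zeta>0$ with $\beta(1+2\zeta)<2$. We first show that a nearly optimal pass rate forces $\|M\|<\zeta$, uniformly in $k$.

By (G1), $p(M)\le p_2(M):=\prob(\sigma(z_0+Mz_1)\in K)$. For $x\ne0$, the function $t\mapsto\prob(\sigma(z_0+tx)\in K)$ is analytic, is nonincreasing on $t\ge0$, and tends to $0$. So it is strictly decreasing there. Hence $p_2(M)<J^*$ for $M\ne0$, and $p_2$ is nonincreasing along rays. By compactness of the sphere $\|M\|=\zeta$, there is $\eps'\in(0,\eps]$, independent of $k$, such that $p(M)\le(1-2\eps')J^*$ whenever $\|M\|\ge\zeta$.

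We apply Theorem~\ref{thm:main} at each stage, with accuracy $\eps'$, failure probability $\delta/L$ and $\Lambda=k$. The eigenvalues of $P_0\Sigma_1$ lie in $(0,\beta]$, so the first stage starts at entropy zero. Suppose stage $j$ ends at $P$ with pass rate at least $(1-\eps')J^*$. For large $k$ we have $q<\eps'J^*$, so some good $S$ satisfies $\|I-PS\|<\zeta$. Since $r\le k^{-4}$, it follows that $\|I-P\Sigma_j\|\le2\zeta$ for large $k$. Thus $\|P\|$ is bounded independently of $k$, and the eigenvalues of $P\Sigma_{j+1}=\beta P\Sigma_j$ lie in $[0,2]$. So every stage starts at entropy zero and costs $k^{O(d)}$ rollouts. \qed

\section{Unconstrained weights}\label{app:free}

\begin{propo}
Let $P_0$ be symmetric, and train over all $d\times d$ matrices by dropping $\sym$ from the updates. Then Theorems~\ref{thm:main} and~\ref{thm:compare} hold with the polynomial bounds on $n$, $1/\gamma$ and $T$, and the polynomial factor in the rollout count, replaced by $(\Lambda/\sigma)^{Cd}$. In particular, \eqref{eq:cost} is unchanged.
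\end{propo}
\begin{proof}
Parts (i) and (ii) of Theorem~\ref{thm:main} involve only $P_0$. Elsewhere, regularity was used only in \eqref{eq:power} and in Lemmas~\ref{lem:lip} and~\ref{lem:bridge}. We prove these three bounds for every $M$ with $\|M\|\le\poly$, with $\chi=\Lambda^{Cd}$ and $\ell=(\Lambda/\sigma)^{Cd}$.

In a complex Schur basis, $M=D+E$ with $D$ diagonal, $E$ strictly upper triangular, and $\|E\|\le\poly$. Any product of these two matrices that contains $d$ factors $E$ vanishes. So for $j\le k$,
\[
\|M^j\|\le d\,(1+k\|E\|)^d\max(1,\varrho)^j .
\]
For Lemma~\ref{lem:bridge}, let $w=|e_0|+|e_k|+\sum_l|u_l|$, and let $m_j$ be the largest modulus of coordinate $j$ along the chain. Solve the scalar recursion for this coordinate forward if $|D_{jj}|\le1$, and backward otherwise. This gives $m_j\le w+k\|E\|\sum_{l>j}m_l$, and hence $m_j\le(1+k\|E\|)^{d-j}w$.

Finally, $\nabla F(M)=-\sigma^{-1}\E[\sum_i\xi_{i+1}e_i^\sT\mid e_k\in K]$. By the bound just proved and (G3), its norm is at most $(\Lambda/\sigma)^{Cd}$. The remaining steps of both proofs depend polynomially on $\chi$ and $\ell$.
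\end{proof}

\end{document}
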